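\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FA}{{}^{F}\!\!A}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sqri}{sqri}

\title{Proving the maximal monotonicity of bifunctions via restriction to lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We give an elementary proof of the two main theorems of R.I. Bo\c t and S.-M. Grad on the maximal monotonicity of operators generated by bifunctions in general Banach spaces, under their original hypotheses. Both follow from one short argument on a line, which needs only the Hahn--Banach and Baire theorems. Two further maximality criteria of the same authors are recovered in the same way.

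\section{Introduction and preliminaries}

A bifunction $F$, the basic object in the equilibrium problems of Blum and Oettli \cite{BO}, generates an operator whose value at $x$ is the subdifferential of $F(x,\cdot)$ at $x$. In reflexive spaces this operator was shown to be maximal monotone by Hadjisavvas and Khatibzadeh \cite{HK} for suitable monotone bifunctions, and by Iusem \cite{IU} for concave-convex ones. Bo\c t and Grad carried both results over to arbitrary Banach spaces in \cite[Theorems 7 and 9]{BG}, thereby settling a conjecture from \cite{IU}. The nonreflexive case was also treated by Iusem and Svaiter \cite{IS}, by means of a general sufficient condition for maximality.

The proofs in \cite{BG} attach two functions on $X\times X^*$ to the bifunction and compute their conjugates. They then invoke a lemma of Blum and Oettli and the maximality theorem of Marques Alves and Svaiter \cite[Theorem 3.1]{MS}. The latter carries most of the difficulty: its proof combines weak$^*$ separation, two applications of the Attouch--Brezis duality theorem and an auxiliary minimization problem. In this paper we check maximality directly from the definition. No conjugate or representative function appears, and no theorem on monotone operators is used.

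The ingredients have precedents. Passing to the limit along a segment is Minty's classical device \cite{MI}, a version of which for bifunctions is \cite[Lemma 3]{BO}. The proof in \cite{MS} contains a reduction to a subspace of dimension at most two. Closest to our approach is the work of Voisei \cite[Section 4]{VO}, where the maximality of a monotone operator is tested on the lines meeting the relative interior of its domain. What we add is that the limit can be taken in the real values of $F$, after which a one-dimensional Hahn--Banach extension deals with the boundary of the domain. Hence no closedness or boundedness property of the operator has to be established, and not even its monotonicity is needed at that stage.

The complete proof of the two main theorems consists of Lemma \ref{le1}, Proposition \ref{pr2} and the few lines following Theorems \ref{th3} and \ref{th4}.

\subsection{Elements of convex analysis}

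Throughout, $X$ is a real Banach space with dual $X^*$, and $C\subseteq X$ is nonempty, convex and closed. With $\cone U=\bigcup_{\lambda\geq 0}\lambda U$, the \textit{strong quasi relative interior} of $C$ is
$$\sqri C=\{w\in C:\ \cone(C-w)\mbox{ is a closed linear subspace of }X\}.$$
It has the usual segment property
\begin{equation}\label{seg}
w\in\sqri C,\ y\in C,\ 0<\lambda\leq 1\quad\Longrightarrow\quad z:=\lambda w+(1-\lambda)y\in\sqri C,
\end{equation}
because $\lambda(C-w)\subseteq C-z\subseteq C-C\subseteq\cone(C-w)$.

The next statement is a standard form of the Hahn--Banach theorem. We include its proof for completeness.

\begin{lemma}\label{le1}
Let $f:C\rightarrow\R$ be convex and lower semicontinuous, let $w\in\sqri C$, and let $L$ be either $\{w\}$ or a line through $w$. Then every affine function $\ell:L\rightarrow\R$ with $\ell\leq f$ on $L\cap C$ extends to a continuous affine function $m:X\rightarrow\R$ with $m\leq f$ on $C$.
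\end{lemma}

\begin{proof}
Translate so that $w=0$. Then $Y=\cone C$ is a Banach space. The set $\{y\in C: f(y)\leq f(0)+1\}$ is closed and convex, and it is absorbing in $Y$ because $f$ is finite and convex on $C$. By Baire's theorem it is a neighbourhood of $0$ in $Y$. So the interior $E$ of the epigraph of $f$ in $Y\times\R$ contains $(0,f(0)+2)$.

The graph of $\ell|_{L\cap Y}$ is an affine set which misses the open convex set $E$. By the geometric Hahn--Banach theorem it lies in a closed hyperplane of $Y\times\R$ which misses $E$. This hyperplane contains $(0,\ell(0))$ but not $(0,f(0)+2)$, so it is the graph of a continuous affine function $m$ on $Y$, and $E$ lies above it. As $E$ is dense in the epigraph, $m\leq f$ on $C$.

If $L\not\subseteq Y$, put $m(y+v)=m(y)+\ell(v)-\ell(0)$ for $y\in Y$ and $v\in L$. This is continuous on $Y\oplus L$ since $Y$ is closed. In either case, extend $m$ to $X$ by the Hahn--Banach theorem.
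\end{proof}

\subsection{Monotone operators and bifunctions}

Let $T:X\rightrightarrows X^*$ have graph $G(T)$. A pair $(x,x^*)\in X\times X^*$ is \textit{monotonically related} to $T$ if $\langle z^*-x^*,z-x\rangle\geq 0$ for all $(z,z^*)\in G(T)$. The operator $T$ is \textit{monotone} if every element of $G(T)$ has this property, and \textit{maximal monotone} if, in addition, no other pair has it.

By a \textit{bifunction} we always mean a function $F:C\times C\rightarrow\R$ with $F(x,x)=0$ for all $x\in C$, which is the standing assumption of \cite[Section 2]{BG}. For $x\in C$ put
\begin{align*}
A^F(x)&=\{x^*\in X^*:\ F(x,y)\geq\langle x^*,y-x\rangle\ \ \forall y\in C\},\\
\FA(x)&=\{x^*\in X^*:\ -F(y,x)\geq\langle x^*,y-x\rangle\ \ \forall y\in C\},
\end{align*}
and let both sets be empty for $x\notin C$. The bifunction is \textit{monotone} if $F(x,y)+F(y,x)\leq 0$ for all $x,y\in C$. A monotone bifunction is \textit{maximal monotone} if $A^F$ is so, and \textit{$BO$-maximal monotone} if $G(\FA)\subseteq G(A^F)$. A function on $C$ is \textit{upper hemicontinuous} if its restriction to each segment in $C$ is upper semicontinuous.

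We shall apply Lemma \ref{le1} to $f=F(z,\cdot)$, with $z\in L\cap C$ and $\ell(z)=0$. The linear part of $m$ then belongs to $A^F(z)$. In particular, if $F(z,\cdot)$ is convex and lower semicontinuous, the choice $L=\{z\}$ gives
\begin{equation}\label{ne}
z\in\sqri C\quad\Longrightarrow\quad A^F(z)\neq\emptyset.
\end{equation}

\section{Maximality of the operators generated by bifunctions}

Let $F$ be a bifunction on $C$. Both main theorems rest on the following statement, in which neither $F$ nor $A^F$ is assumed to be monotone.

\begin{proposition}\label{pr2}
Suppose that $\sqri C\neq\emptyset$, that each $F(x,\cdot)$ is convex and lower semicontinuous, and that each $F(\cdot,y)$ is upper hemicontinuous. Then every pair $(x,x^*)$ monotonically related to $A^F$ belongs to $G(A^F)$.
\end{proposition}

\begin{proof}
Replace $C$ by $C-x$ and $F$ by $(u,v)\mapsto F(u+x,v+x)-\langle x^*,v-u\rangle$. This preserves the hypotheses and translates $G(A^F)$ by $-(x,x^*)$. We may thus assume that
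\begin{equation}\label{rel}
\langle z^*,z\rangle\geq 0\quad\forall (z,z^*)\in G(A^F),
\end{equation}
and we have to show that $0\in C$ and $F(0,\cdot)\geq 0$. Fix $w\in\sqri C$ and let
$$s=\min\{t\geq 0:\ tw\in C\}\in[0,1].$$

\textit{Step 1.} We claim that
\begin{equation}\label{ray}
F(sw,rw)\geq 0\quad\mbox{whenever } r\geq s\mbox{ and } rw\in C.
\end{equation}
This is clear for $r=s$, so let $s<t<r$. Then $tw\in\sqri C$ by \eqref{seg}, applied with $y=sw$ if $t\leq 1$ and with $y=rw$ if $t>1$. By \eqref{ne} there is a $z_t^*\in A^F(tw)$, and $\langle z_t^*,w\rangle\geq 0$ by \eqref{rel}. Hence
$$F(tw,rw)\geq (r-t)\langle z_t^*,w\rangle\geq 0.$$
Letting $t\downarrow s$ and using upper hemicontinuity, we get \eqref{ray}.

\textit{Step 2.} We claim that $s=0$. Otherwise $0\notin C$, so $w\neq 0$ and, by convexity, every $r\in\R$ with $rw\in C$ satisfies $r\geq s$. By \eqref{ray}, the affine function $\ell(rw)=s-r$ on the line $L=\R w$ then fulfills $\ell\leq 0\leq F(sw,\cdot)$ on $L\cap C$. As $\ell(sw)=0$, Lemma \ref{le1} provides a $z^*\in A^F(sw)$ with $\langle z^*,w\rangle=-1$. This contradicts \eqref{rel}.

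\textit{Step 3.} We now know that $0\in C$ and, taking $r=1$ in \eqref{ray}, that $F(0,w)\geq 0$ for every $w\in\sqri C$. For $y\in C$ and $0<\lambda\leq 1$, \eqref{seg} and convexity give
$$0\leq F\big(0,\lambda w+(1-\lambda)y\big)\leq\lambda F(0,w)+(1-\lambda)F(0,y).$$
Letting $\lambda\downarrow 0$ yields $F(0,y)\geq 0$.
\end{proof}

We come to the main theorems. The first is \cite[Theorem 7]{BG}, where $F$ need not be monotone.

\begin{theorem}\label{th3}
Suppose that $\sqri C\neq\emptyset$, that each $F(x,\cdot)$ is convex and lower semicontinuous, and that each $F(\cdot,y)$ is concave and upper semicontinuous. Then $A^F=\FA$, and this operator is maximal monotone.
\end{theorem}

\begin{proof}
If $x^*\in A^F(x)$ and $y^*\in\FA(y)$, then by definition
\begin{equation}\label{cross}
\langle x^*,y-x\rangle\leq F(x,y)\leq\langle y^*,y-x\rangle.
\end{equation}
So every element of $G(\FA)$ is monotonically related to $A^F$, and Proposition \ref{pr2} gives $G(\FA)\subseteq G(A^F)$. Passing from $F$ to $(x,y)\mapsto -F(y,x)$ preserves the hypotheses and interchanges the two operators, hence $A^F=\FA$. This operator is monotone by \eqref{cross} and maximal by Proposition \ref{pr2}.
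\end{proof}

The second is \cite[Theorem 9]{BG}, where monotonicity takes the place of concavity.

\begin{theorem}\label{th4}
Suppose that $\sqri C\neq\emptyset$, that $F$ is monotone, that each $F(x,\cdot)$ is convex and lower semicontinuous, and that each $F(\cdot,y)$ is upper hemicontinuous. Then $F$ is maximal monotone.
\end{theorem}

\begin{proof}
If $x^*\in A^F(x)$ and $y^*\in A^F(y)$, then $\langle x^*-y^*,y-x\rangle\leq F(x,y)+F(y,x)\leq 0$. So $A^F$ is monotone, and it is maximal by Proposition \ref{pr2}.
\end{proof}

\begin{remark}
For $C=X$ these statements become \cite[Theorems 8 and 11]{BG}, the first of which answers the conjecture from \cite{IU}. In this case $s=0$ and $\sqri C=X$, so Proposition \ref{pr2} needs only Step 1.
\end{remark}

\begin{remark}
The norm and completeness served only to ensure that closed convex absorbing subsets of $\cone(C-w)$ are neighbourhoods of $0$ in that subspace. Theorems \ref{th3} and \ref{th4} therefore hold, with the same proofs, in any separated locally convex space, provided $\cone(C-w)$ is a closed barrelled subspace for some $w\in C$. On the other hand, the argument does depend on $\sqri C\neq\emptyset$. It does not reprove the earlier result \cite[Proposition 3.1]{HK}, recovered as \cite[Theorem 10]{BG}, in which reflexivity replaces this condition.
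\end{remark}

The remaining two criteria given in \cite{BG} for general Banach spaces follow by adapting Step 1. We begin with \cite[Corollary 12]{BG}. There no continuity in the first variable is available, and for this reason we also use the Banach--Steinhaus and Banach--Alaoglu theorems.

\begin{theorem}\label{th5}
Suppose that $\sqri C\neq\emptyset$, that $F$ is $BO$-maximal monotone, and that each $F(x,\cdot)$ is convex and lower semicontinuous. Then $F$ is maximal monotone.
\end{theorem}

\begin{proof}
As above, $A^F$ is monotone. The normalization leading to \eqref{rel} preserves the present hypotheses, and the proof of Proposition \ref{pr2} used upper hemicontinuity only at the end of Step 1. It thus suffices to obtain \eqref{ray} for $r>s$ in another way.

Take $z_t^*$ as in Step 1 and fix $\tau\in(s,r)$. Since $\tau w\in\sqri C$, the set $Y=\cone(C-\tau w)$ is a closed linear subspace. It contains $C-C$, hence also $w$. For $t\in(s,\tau)$ and $y\in C$ one has
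$$\langle z_t^*,y-\tau w\rangle\leq\langle z_t^*,y-tw\rangle\leq F(tw,y)\leq -F(y,tw).$$
The last term is bounded above in $t$, as $F(y,\cdot)$ is lower semicontinuous on the compact segment $[sw,\tau w]$. So the restrictions $z_t^*|_Y$ are pointwise bounded, hence norm bounded, and they have a weak$^*$ cluster point as $t\downarrow s$. Extend it to a $z^*\in X^*$. Then $\langle z^*,w\rangle\geq 0$ and, by lower semicontinuity, $\langle z^*,y-sw\rangle\leq -F(y,sw)$ for all $y\in C$. Thus $z^*\in\FA(sw)\subseteq A^F(sw)$, and $F(sw,rw)\geq(r-s)\langle z^*,w\rangle\geq 0$.
\end{proof}

The last statement is \cite[Theorem 14]{BG}, which involves no convexity assumption on $F$.

\begin{theorem}\label{th6}
Suppose that $C=X$, that $F$ is monotone, that $A^F(x)\neq\emptyset$ for every $x\in X$, and that each $F(\cdot,y)$ is upper hemicontinuous. Then $F$ is maximal monotone.
\end{theorem}

\begin{proof}
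Again $A^F$ is monotone, and we may assume \eqref{rel}. For $w\in X$ and $0<t<1$, any $z_t^*\in A^F(tw)$ gives $F(tw,w)\geq(1-t)\langle z_t^*,w\rangle\geq 0$. Letting $t\downarrow 0$ yields $F(0,w)\geq 0$, so $0\in A^F(0)$.
\end{proof}

\end{document}
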